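\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\N{{\mathbb N}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\Isup}{\overline{I}}
\newcommand{\Iinf}{\underline{I}}

\begin{document}

\title{A Short Proof of the Stability Theorem for the High-Mobility $N$-class Aloha Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Dester, Cardieri and Brito on the stability region of an $N$-class Aloha network in the high-mobility Poisson model, with Bernoulli arrivals, Rayleigh fading, Rayleigh link distances, no noise and medium access probability one. In this model the classes interact through a single number, the interference level. A comparison with a birth--death chain shows that this level converges, and both directions of the theorem follow by evaluating one decreasing function at one point. The proof covers the boundary of the region and any initial queue-length distribution for each class. It also tells which classes remain stable when the network is not.
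\end{abstract}

\section{Introduction}

Cellular users, device-to-device links and sensors are increasingly expected to share one radio channel, although they differ in density, transmit power and traffic. A first question about such a network is how much traffic it can accept before its buffers grow without bound. The question is difficult because the buffers are coupled: a terminal interferes with the others only while it has packets to send, so the service rate of each queue depends on the state of the rest.

The usual approach is to study dominant networks, in which some terminals send dummy packets when their queues are empty \cite{rao,szpankowski}. Stamatiou and Haenggi \cite{stamatiou} applied this technique to high-mobility Poisson networks with one or two classes of users. Dester, Cardieri and Brito \cite{dester} took the link distance to be Rayleigh distributed and found the stability region in closed form for any number $N$ of classes. Their result \cite[Theorem~1]{dester} is Theorem~\ref{th:main} below.

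The proof in \cite{dester} has two stages. In the first, an induction over dominant networks, which solves a system of stationary equations at each step, expresses the region as a union of $N!$ sets. In the second, this union is identified with the closed form by means of delay identities, an auxiliary region parametrized by the delays, and another induction. It is the only earlier proof that we know.\footnote{Related multi-class models are treated in the later papers \cite{dester2019,dester2023}, whose full texts we have not consulted.}

The present work replaces both stages with a direct argument. We follow the interference level $I(t)$, a weighted density of the active sources. Two bounds on a single queue give
\[
h(\limsup I(t))\ \ge\ 1\ \ge\ h(\liminf I(t))
\]
for an explicit, strictly decreasing function $h$. Hence $I(t)$ converges, whether or not the network is stable, and the theorem can be read from its limit. The argument needs no induction on the classes, no permutations and no delay formulas, and it proves necessity and sufficiency together. It also proves convergence to the steady state, which is presupposed in the stationary calculations of \cite{dester}. We use no result of \cite{dester}. The only outside facts are the Laplace transform of Poisson interference and the convergence theorem for Markov chains, both stated below.

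The ingredients have precedents. Bordenave, McDonald and Prouti\`ere \cite[Section~IV]{bordenave} describe the mean-field limit of collision-channel Aloha by queues whose service rates are driven by one time-dependent scalar. They also locate the bottleneck user by maximizing an index \cite[Remark~1]{bordenave}. Borst, Jonckheere and Leskel\"a \cite{borst} study the full and partial stability of finitely many coupled queues by comparison with birth--death processes, using upper and lower limits of the service rates. Their general characterization is again a union over permutations, and it leaves the boundary undecided. The monotonicity of the queue recursion goes back to Loynes \cite{loynes}, and the monotonicity of $h$ is the scalability property that Yates \cite{yates} used for power control. Our contribution is to combine these ideas into a short proof for the model of \cite{dester}.

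Section~\ref{sec:model} sets out the model, and Table~\ref{tab:symbols} lists the notation. Section~\ref{sec:single} bounds the queue of one class, and Section~\ref{sec:multi} proves the theorem. Section~\ref{sec:application} draws some consequences that are not needed for the proof.

\section{System Model}
\label{sec:model}

\begin{table}[hbt]
\centering
\caption{Notation}
\label{tab:symbols}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\mathcal N=\{1,\dots,N\}$ & set of classes\\
$\alpha>2$, $\ \delta=2/\alpha$ & path loss parameters\\
$\lambda_n,\ P_n,\ \theta_n,\ \overline R_n$ & density, power, SIR threshold, mean link distance (all positive)\\
$a_n$ & arrival probability per slot\\
$\phi_n$ & $4\,\Gamma(1+\delta)\,\Gamma(1-\delta)\,\overline R_n^2\,\theta_n^{\delta}$\\
$w_n,\ c_n,\ b_n$ & constants defined in \eqref{eq:constants}\\
$Q_n(t)$ & queue length of a typical source of class $n$\\
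$I(t)$ & interference level, defined in \eqref{eq:I}\\
\bottomrule
\end{tabular}
\end{table}

We use the model of \cite[Sections~II and~IV]{dester}. In each slot $t\in\N=\{0,1,\dots\}$, the sources of class $n$ form a Poisson point process (PPP) of density $\lambda_n$ in the plane. Every source with a non-empty queue transmits, with power $P_n$, to a destination whose distance is Rayleigh distributed with mean $\overline R_n$. The power gain over a distance $r$ is $Hr^{-\alpha}$, where the fading variables $H$ are i.i.d.\ exponential with mean one. There is no noise, and a transmission succeeds if its signal-to-interference ratio (SIR) exceeds $\theta_n$. Buffers are infinite, and arrivals take place after transmissions. The queue of a typical source of class $n$ therefore satisfies
\begin{equation}\label{eq:queue}
Q_n(t+1)=\big(Q_n(t)-S_n(t)\big)_+ + A_n(t),
\end{equation}
where the $A_n(t)$ are i.i.d.\ Bernoulli with parameter $a_n$, and $S_n(t)$ indicates that a transmission in slot $t$ would succeed. The initial length $Q_n(0)$ may have any distribution on $\N$. As in \cite[Table~I]{dester}, we take $0<a_n<1$. The values $0$ and $1$ are covered in the Appendix.

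High mobility means that the positions are redrawn in every slot, independently of the past, so that the active sources are an independent thinning of all the sources. Precisely, in slot $t$ the interferers of class $k$ seen by a typical link form a PPP of density $\lambda_k\,\P(Q_k(t)>0)$. These $N$ processes, the fading, the link distance and the new arrival are independent of one another and of the history of the link.\footnote{This thinning is the one used in \cite{dester}, with the steady-state load as the probability of a non-empty queue, in the proofs of Propositions~2 and~4 and in Appendix~A. There, as here, it is part of the model and is not derived from motion at finite speed.}

Following \cite{szpankowski}, as \cite{dester} does, we call class $n$ \emph{stable} if $Q_n(t)$ converges in distribution to a finite random variable. The network is stable if all its classes are.

Let us define
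\begin{equation}\label{eq:constants}
w_n\triangleq P_n^\delta\lambda_n,\qquad
c_n\triangleq\frac{\phi_n}{P_n^\delta},\qquad
b_n\triangleq c_n\,\frac{a_n}{1-a_n},
\end{equation}
and the \emph{interference level}
\begin{equation}\label{eq:I}
I(t)\triangleq\sum_{k\in\mathcal N} w_k\,\P(Q_k(t)>0),
\end{equation}
which is a deterministic sequence. For a PPP $\Phi$ of density $\mu$ with the fading above, and for $u\ge0$, it is standard \cite[Chapter~5]{haenggi} that
\[
\E\exp\Big(-u\sum_{X\in\Phi}H_X\|X\|^{-\alpha}\Big)
=\exp\big(-\pi\mu\,\Gamma(1+\delta)\Gamma(1-\delta)\,u^\delta\big).
\]
Given the link distance $R$ and the received interference power $J$, a transmission of class $n$ succeeds with probability $\exp(-\theta_nR^\alpha J/P_n)$. Applying the formula to each class $k$, with $u=\theta_nR^\alpha P_k/P_n$, we find
\[
\P(S_n(t)=1\mid R)=\exp\Big(-c_nI(t)\,\frac{\pi R^2}{4\overline R_n^2}\Big).
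\]
The variable $\pi R^2/(4\overline R_n^2)$ is exponential with mean one, so
\begin{equation}\label{eq:success}
\P(S_n(t)=1)=\frac{1}{1+c_nI(t)}.
\end{equation}
From here on we use only \eqref{eq:queue}--\eqref{eq:success} and the mutual independence, for each fixed $n$, of the variables $Q_n(0)$, $A_n(t)$, $S_n(t)$, $t\in\N$.

\section{Single User Class Analysis}
\label{sec:single}

In this section we fix a class $n$ and describe how its queue responds to the interference level. For $x>0$ and $m\in\N$, let
\[
g_{n,m}(x)\triangleq\min\big\{1,\ a_n(1+c_nx)(b_nx)^m\big\}.
\]
This function is continuous in $x$. Since $a_n(1+c_nx)=a_n+(1-a_n)\,b_nx$, we have
\begin{equation}\label{eq:g}
g_{n,m}(x)=
\begin{cases}
a_n(1+c_nx)(b_nx)^m, & b_nx\le1,\\
1, & b_nx\ge1.
\end{cases}
\end{equation}
We begin with the classical case of a constant level. The subscript $n$ is omitted in the two proofs.

\begin{proposition}\label{prop:constant}
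Let $x>0$, and let $Q'$ follow \eqref{eq:queue} with the constant success probability $s=1/(1+c_nx)$. Then $\P(Q'(t)>m)\to g_{n,m}(x)$ for every $m\in\N$ and every initial distribution.
\end{proposition}

\begin{proof}
The process $Q'$ is an irreducible, aperiodic birth--death chain. It moves from $0$ to $1$ with probability $a$. From $q\ge1$ it moves up with probability $a(1-s)$ and down with probability $(1-a)s$, and the ratio of these two numbers is $bx$. Its balance equations are
\[
a\pi_0=(1-a)s\,\pi_1,\qquad \pi_{q+1}=bx\,\pi_q\quad(q\ge1),
\]
so it has a stationary distribution if and only if $bx<1$. In that case, put $\rho=1-\pi_0=\pi_1/(1-bx)$. As $(1-a)s(1-bx)=s-a$, the first equation reads $a(1-\rho)=(s-a)\rho$. Thus $\rho=a/s$ and $\sum_{q>m}\pi_q=a(1+cx)(bx)^m$.

For an irreducible, aperiodic chain on a countable set, the probability of being in state $q$ tends to $\pi_q$ if there is a stationary distribution $\pi$, and to $0$ if there is none, whatever the initial distribution \cite[Sections~1.7--1.8]{norris}. These two alternatives give the two cases of \eqref{eq:g}.
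\end{proof}

We now return to the network. Let $\Iinf\triangleq\liminf_t I(t)$ and $\Isup\triangleq\limsup_t I(t)$. Since $Q_k(t+1)\ge A_k(t)$,
\begin{equation}\label{eq:bounded}
0<\sum_k w_ka_k\le\Iinf\le\Isup\le\sum_k w_k .
\end{equation}

\begin{proposition}\label{prop:bounds}
For every $n\in\mathcal N$ and $m\in\N$,
\[
g_{n,m}(\Iinf)\le\liminf_{t\to\infty}\P(Q_n(t)>m)
\le\limsup_{t\to\infty}\P(Q_n(t)>m)\le g_{n,m}(\Isup).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:success}, we may take $S(t)$ to be the indicator of $\{U(t)\le1/(1+cI(t))\}$, where the $U(t)$ are i.i.d.\ uniform on $[0,1]$ and independent of $Q(0)$ and the arrivals. Let $x>\Isup$, and choose $T$ such that $I(t)\le x$ for all $t\ge T$. Start a second queue at $Q'(T)=Q(T)$, with the same arrivals and the same $U(t)$, but with $x$ in place of $I(t)$. Its service indicators satisfy $S'(t)\le S(t)$, so \eqref{eq:queue} gives $Q(t)\le Q'(t)$ for all $t\ge T$. By Proposition~\ref{prop:constant}, $\limsup_t\P(Q(t)>m)\le g_m(x)$, and we let $x\downarrow\Isup$. For the lower bound, take $0<x<\Iinf$. The same construction gives $Q(t)\ge Q'(t)$, and we let $x\uparrow\Iinf$.
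\end{proof}

\section{Multiple-Class Network}
\label{sec:multi}

The classes are brought together by the function
\begin{equation}\label{eq:h}
h(x)\triangleq\frac1x\sum_k w_k\,g_{k,0}(x)
=\sum_k w_k\min\Big\{\frac1x,\ \frac{a_k}{x}+a_kc_k\Big\},\qquad x>0.
\end{equation}
It is strictly decreasing, because both entries of each minimum are.

\begin{lemma}\label{lem:limit}
The interference level converges to a number $I^*>0$ with $h(I^*)=1$. If $b_nI^*<1$, then class $n$ is stable. If $b_nI^*\ge1$, then $Q_n(t)\to\infty$ in probability.
\end{lemma}

\begin{proof}
Inserting Proposition~\ref{prop:bounds} with $m=0$ into \eqref{eq:I} gives
\[
\Isup\le\sum_k w_k\,g_{k,0}(\Isup),\qquad
\Iinf\ge\sum_k w_k\,g_{k,0}(\Iinf),
\]
that is, $h(\Isup)\ge1\ge h(\Iinf)$. As $h$ is strictly decreasing, $\Isup\le\Iinf$. Hence $I(t)$ has a limit $I^*$, and $h(I^*)=1$. Proposition~\ref{prop:bounds} now shows that $\P(Q_n(t)>m)\to g_{n,m}(I^*)$ for every $m$. By \eqref{eq:g}, this limit tends to $0$ as $m\to\infty$ if $b_nI^*<1$, and equals $1$ for all $m$ otherwise.
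\end{proof}

We can now prove the theorem of \cite{dester}. In its statement, $1/0$ is read as $+\infty$.

\begin{theorem}\label{th:main}
For any initial queue-length distributions, the network of Section~\ref{sec:model} is stable if and only if $\bm a=(a_1,\dots,a_N)$ belongs to
\begin{align*}
\mathcal R
&\triangleq\left\{\bm a\in[0,1]^N \;\middle|\;
\frac{\phi_n}{P_n^\delta}\,\frac{a_n}{1-a_n}<
\frac{1-\sum_k\phi_k\lambda_ka_k}{\sum_kP_k^\delta\lambda_ka_k}
\quad\forall n\in\mathcal N\right\}\\
&=\left\{\bm a\in[0,1]^N \;\middle|\;
\frac{\phi_n}{P_n^\delta}\,\frac{a_n}{1-a_n}<
\frac{1-\sum_{k\ne n}\phi_k\lambda_ka_k}
{P_n^\delta\lambda_n+\sum_{k\ne n}P_k^\delta\lambda_ka_k}
\quad\forall n\in\mathcal N\right\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\bm a\in(0,1)^N$ (see the Appendix for rates $0$ and $1$), and put $\beta=\max_nb_n$. By Lemma~\ref{lem:limit}, the network is stable if and only if $I^*<1/\beta$, that is, if and only if $h(1/\beta)<1$. At $x=1/\beta$ every class falls in the first case of \eqref{eq:g}, so
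\[
h(1/\beta)=\beta\sum_kw_ka_k+\sum_kw_kc_ka_k .
\]
Stability is therefore equivalent to
\begin{equation}\label{eq:linear}
b_n\sum_kw_ka_k+\sum_kw_kc_ka_k<1\qquad\forall n\in\mathcal N.
\end{equation}
Since $w_kc_k=\phi_k\lambda_k$, solving for $b_n$ gives the first form of $\mathcal R$. The two terms of \eqref{eq:linear} with $k=n$ add up to $w_na_n(b_n+c_n)=w_nb_n$. Making this substitution before solving for $b_n$ gives the second form.
\end{proof}

Outside $\mathcal R$, including the case of equality, some queue tends to infinity in probability. The region is therefore unchanged if stability is weakened to tightness of the queue lengths.

\section{Interpretation and Application of the Results}
\label{sec:application}

Throughout this section, $\bm a\in(0,1)^N$.

\subsection{Stability of each class}

By Lemma~\ref{lem:limit}, class $n$ tolerates exactly the interference levels below $1/b_n$. This gives a test for each class, which remains valid when other classes are overloaded.

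\begin{corollary}\label{cor:class}
Class $n$ is stable if and only if
\begin{equation}\label{eq:class}
\sum_kw_k\min\big\{b_n,\ a_k(b_n+c_k)\big\}<1 .
\end{equation}
\end{corollary}

\begin{proof}
The sum is $h(1/b_n)$, which is less than $1$ if and only if $I^*<1/b_n$.
\end{proof}

For example, let $N=2$, $w_k=c_k=1$ and $\bm a=(0.2,\,0.6)$. The sum in \eqref{eq:class} is $1/2$ for the first class and $2$ for the second, so only the first is stable. Here $I^*=3/2$, and both success probabilities tend to $0.4$.

The corollary also explains the union of $N!$ sets in \cite[Lemma~2]{dester}. Once the classes are relabeled according to a given permutation, the corresponding set is defined by
\[
\sum_{k<n}w_ka_k(b_n+c_k)+\sum_{k\ge n}w_kb_n<1\qquad\forall n\in\mathcal N.
\]
The left-hand side takes one entry from each minimum in \eqref{eq:class}, so these conditions imply stability. Because $a_k(b_n+c_k)=a_kb_n+(1-a_k)b_k$, it always takes the smaller entry when $b_1\le\dots\le b_N$. The union thus equals the stability region, and only the permutation that sorts the $b_n$ has to be checked.

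\subsection{Stationary success probability and delay}

The stationary formulas of \cite[Proposition~4]{dester} follow as well.

\begin{corollary}
If the network is stable, the success probability of class $n$ converges to
\[
p_{s,n}=\frac1{1+c_nI^*},\qquad\text{where}\quad
I^*=\frac{\sum_kP_k^\delta\lambda_ka_k}{1-\sum_k\phi_k\lambda_ka_k},
\]
and the limiting distribution of $Q_n(t)$ has mean $a_n(1-a_n)/(p_{s,n}-a_n)$.
\end{corollary}

\begin{proof}
All $b_kI^*$ are less than $1$, so $h(I^*)=1$ is the linear equation $I^*=\sum_kw_ka_k(1+c_kI^*)$. This gives $I^*$, and \eqref{eq:success} gives $p_{s,n}$. The mean is $\sum_{m\ge0}g_{n,m}(I^*)=a_n/[p_{s,n}(1-b_nI^*)]$, and $(1-a_n)\,p_{s,n}(1-b_nI^*)=p_{s,n}-a_n$.
\end{proof}

By Little's law, dividing this mean by $a_n$ gives the stationary mean delay $(1-a_n)/(p_{s,n}-a_n)$.

\section{Conclusions}

The stability theorem of \cite{dester} follows from a comparison for one queue and the monotonicity of one function. The same argument shows that the interference level converges for all arrival rates, and it decides the stability of each class. It also shows where the Rayleigh link distance matters: the reciprocal $1+c_nx$ of the success probability is affine in the level $x$, so its ratio to $x$ decreases. For a fixed link distance the reciprocal is exponential in $x$ and $h$ need not be monotone, so we make no claim about that model.

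\appendix[Arrival Rates Equal to 0 or 1]

If $\bm a=\bm0$, then $\bm a$ satisfies both forms of the condition in Theorem~\ref{th:main}. No packet arrives, and the success probability of class $n$ is at least $1/(1+c_n\sum_kw_k)$ in every slot. Each queue therefore empties almost surely, and the network is stable.

Now let $\bm a\ne\bm0$, so that \eqref{eq:bounded} holds. If $a_n=0$, put $b_n=0$ and $g_{n,m}\equiv0$. If $a_n=1$, put $b_n=\infty$ and $g_{n,m}\equiv1$. Proposition~\ref{prop:constant} holds in both cases, since $0<s<1$. In the first case the queue empties. In the second it never decreases, and it grows in each of the infinitely many slots without service. Formula \eqref{eq:h} remains valid, and $h$ is strictly decreasing because some $a_k$ is positive. Proposition~\ref{prop:bounds} and Lemma~\ref{lem:limit} then hold with the same proofs.

If some $a_n=1$, that class is unstable, and both forms of its inequality fail because the left-hand side is infinite. Otherwise $0<\beta<\infty$, and the proof of Theorem~\ref{th:main} applies as written.

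\end{document}
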